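# Optimal Regret with Real-Time Improving Predictions in Online MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, the minimax regret of episodic Markov decision processes whose cost predictions improve during each episode. For deterministic transitions, the result holds for all layer sizes, all improving error bounds and every number of episodes. It also holds for stochastic transitions when the bounds on the layer sizes are nondecreasing. The rate weighs each prediction error by the narrowest layer between the decision and the predicted cost. It is attained by Nested Optimistic Online Mirror Descent (NOOMD), which needs no knowledge of the errors. The guarantee improves that of the DOOMD algorithm by a factor that can be as large as the episode length, and it extends to comparators that change over time.

## 1 Introduction

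This paper asks how much a learner can gain from cost predictions that sharpen while an episode is under way. The model is due to Anonymous (n.d.). A learner plays $T$ episodes of a known Markov decision process (MDP) with layers $\mathcal X^0,\dots,\mathcal X^L$. At layer $l$ it receives a prediction of all remaining costs, with error at most $\epsilon^l$. The best bound proved there for the DOOMD algorithm (Theorem 5.6 of that paper) has leading term

$$\sqrt T\,\sum_{l=0}^{L-1}(L-l)\,\epsilon^l\sqrt{2\ln|\mathcal X^{l+1}|}.\tag{1}$$

No lower bound was given.

To see what (1) misses, picture a driver who takes one of many streets to one of two bridges, and who gets a reliable forecast only at the bridge. The first decision has many options and affects the whole trip, so (1) charges heavily for it. Yet only one bit of that decision, the choice of bridge, matters on the far side. Which decisions must really pay for a given prediction error? Can one algorithm pay for those alone?

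**Contribution.** We answer both questions.

1. We define an explicit quantity $\Gamma$ and prove that the minimax regret lies between $\Gamma\sqrt T/46$ and $36\,\Gamma\sqrt T$ (Theorem 5.7). The theorem also covers comparators with a given number of changes.
2. We attain the upper bound with an algorithm that adapts to the realized errors. The bound has no lower-order terms.
3. With at most $S$ states per layer, $A$ actions, $2\le A\le S$ and $T\ge\log_2S$, the rate for both deterministic and stochastic transitions is

$$\Theta\Bigg(\sqrt{T\ln A}\,\sum_{l=0}^{L_*-1}\frac{(L-l)\,\epsilon^l}{\sqrt{l+1}}\Bigg),\qquad L_*=\min\{L,\lceil\log_AS\rceil\}.\tag{2}$$

Compared with (1), each term gains a factor $1/\sqrt{l+1}$, and all terms from $L_*$ on disappear. On a binary tree with $\epsilon^l=(l+1)^{-1/2}$, the earlier bounds are at best of order $L^{3/2}\sqrt T$, whereas (2) is of order $L\ln L\,\sqrt T$.

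**Organization.** Earlier work is reviewed in Section 2 and the model is set up in Section 3. Sections 4 and 5 contain the algorithm and the regret bounds, followed by examples in Section 6 and open questions in Section 7. All proofs are in Appendix A.

**Notations.** We write $\langle\cdot,\cdot\rangle$ for the inner product and $\mathrm{KL}$ for relative entropy with natural logarithms. Constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

## 2 Related Works

### 2.1 Online learning in MDPs

With known transitions and full information, Even-Dar et al. (2009) run one learner per state, while Zimin & Neu (2013) run mirror descent on occupancy measures. Schlisselberg et al. (2026) recently completed the analysis without predictions. In the setting of (2), the minimax regret is then $\Theta(L\sqrt{T\min\{L\ln A,\ln S\}})$, which is the case $\epsilon^l\equiv1$. Their lower bound embeds one experts problem in a tree. Ours superposes many such problems, whose outcomes are disclosed at different layers.

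### 2.2 Utilization of predictions

Optimistic mirror descent is due to Chiang et al. (2012) and Rakhlin & Sridharan (2013). Applied to occupancy measures with the first prediction, it gives regret $O(L\epsilon^0\sqrt{T\ln(SA)})$. Zhao et al. (2022) develop this approach for dynamic regret with unknown path length, and Moon & Hashemi (2024) for bandit feedback. The latter also state a full-information bound with $\sqrt L$ in place of $L$, but for per-step costs in $[0,1]$ the lower bound above requires the factor $L$. These methods read one prediction per episode. To our knowledge, (1) is the best earlier bound that uses the later predictions.

Several of our tools are borrowed. Hierarchies of learners at geometric scales come from algorithmic chaining (Cesa-Bianchi et al., 2017). Passing regularized values up a hierarchy is familiar from dilated regularizers (Hoda et al., 2010) and nested exponential weights (Martin et al., 2022). We also use coverability (Xie et al., 2023), a shifted entropy (Ben-Tal & Nemirovski, 2005), self-confident learning rates (Auer et al., 2002), and tracking through bounded divergences (Herbster & Warmuth, 2001). The lower bound divides time among independent bits, as in Ben-David et al. (2009). What is new is the rate $\Gamma$, the hierarchy of bottlenecks that attains it, and the matching construction.

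## 3 Model

### 3.1 Online MDP

The MDP is layered, starts from $\mathcal X^0=\{x^0\}$, and has a known transition kernel $P$. Let $\mathcal U^l$ be the set of state-action pairs of layer $l$. A *shape* is a list of integers $1\le A_l\le n_{l+1}$, for $0\le l<L$. An MDP has this shape if $|\mathcal X^{l+1}|\le n_{l+1}$ and every state of layer $l$ has between $1$ and $A_l$ actions. When actions are next states, as in Anonymous (n.d.), the condition $A_l\le n_{l+1}$ is no restriction.

We call the MDP *admissible* if its transitions are deterministic or if $n_1\le\dots\le n_L$. In the second case only the bounds need to be monotone, not the actual layer sizes.

In episode $t$, before acting at layer $l$, the learner receives a prediction $M_t^l:\bigcup_{k\ge l}\mathcal U^k\to[0,1]$. The cost function $c_t$, with values in $[0,1]$, is revealed after the episode. Costs and predictions are fixed in advance. For $l\le k$, define

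$$e_t^{l,k}=\max_{u\in\mathcal U^k}|M_t^l(u)-c_t(u)|,\qquad E_t^{l,k}=\sum_{\tau\le t}(e_\tau^{l,k})^2 .$$

An *error profile* is an array with $1\ge\epsilon^{0,k}\ge\dots\ge\epsilon^{k,k}\ge0$ for every $k<L$. A sequence obeys the profile if $e_t^{l,k}\le\epsilon^{l,k}$ throughout. The original model is $\epsilon^{l,k}=\epsilon^l$. The second index allows distant costs to be harder to predict.

For $1\le s\le T$, the regret $\mathbf R_{T,s}$ is the learner's expected total cost minus that of the best policy sequence with at most $s-1$ changes. Static regret is the case $s=1$. Given a shape and a profile, the minimax regret is

$$\mathbf R^*_{T,s}=\sup_{\text{admissible MDPs}}\ \inf_{\text{algorithms}}\ \sup_{\text{sequences obeying the profile}}\mathbf R_{T,s}.$$

### 3.2 Bottleneck complexity

Let $\alpha_l=\lfloor\log_2A_l\rfloor$ and $\beta_l=\lfloor\log_2n_l\rfloor$, and set

$$b_0=0,\qquad b_{l+1}=\min\{b_l+\alpha_l,\ \beta_{l+1}\},\qquad h_l=\max\{b_l,b_{l+1}\}.\tag{3}$$

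Roughly, $b_l$ is the number of bits of past decisions that a state of layer $l$ can retain. Define

$$H_{l,k}=\min\{b_{l+1},\dots,b_k,\ T/s\}\quad(-1\le l<k),\qquad H_{k,k}=\min\{h_k,\ T/s\}.$$

This counts the bits chosen up to layer $l$ that can still affect the cost of layer $k$, capped at $T/s$. It is nondecreasing in $l$, and $H_{-1,k}=0$. The *bottleneck complexity* is

$$\Gamma=\sum_{k=0}^{L-1}\sum_{l=0}^{k}\epsilon^{l,k}\Big(\sqrt{H_{l,k}}-\sqrt{H_{l-1,k}}\Big).\tag{4}$$

## 4 Algorithm

### 4.1 An Illustrative Example

Return to the driver. Let $n_2=2$, let all other $n_l$ equal a large number $S$, and let $A_l=n_{l+1}$. Take $\epsilon^0=\epsilon^1=1$, with exact predictions from layer 2 on. Both (1) and planning once per episode give a bound of order $L\sqrt{T\ln S}$.

We instead make three decisions.

1. Choose the bridge. There are two options, with prediction error up to $L$.
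2. Choose a street to that bridge. There are up to $S$ options, but the error is at most $2$, since the rest of the trip is unaffected.
3. At the bridge, choose the remaining route. There is no error.

The resulting regret has order $(L+\sqrt{\ln S})\sqrt T$. The general algorithm repeats this pattern: it fixes the states at narrow layers first and postpones the choices between them.

### 4.2 General Cases

No cost is paid at layer $L$, so we merge $\mathcal X^L$ into one state $x^L$. The actions leading there remain distinct, and (3) is unchanged.

**Segments.** Let $m=\lfloor\log_4(T/s)\rfloor$. For $0\le i\le m$, a *segment of level $i$* is a maximal interval $I=\{l_I,\dots,z_I-1\}\subseteq\{0,\dots,L-1\}$ such that $h_k\ge4^i$ for $k\in I$ and $b_k\ge4^i$ for $l_I<k<z_I$. Write $i_I$ for its level. Equal intervals at different levels count as different segments. Maximality gives

$$b_{l_I}<4^{i_I},\qquad\text{and}\qquad b_{z_I}<4^{i_I}\ \text{ unless }z_I=L.\tag{5}$$

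Segments of one level are disjoint, and each segment of level $i+1$ lies inside one of level $i$. We add the *root* $\{0,\dots,L-1\}$ at level $-1$. Sums over segments always exclude the root.

The *pieces* of $I$ are the segments of level $i_I+1$ inside it, together with its remaining layers, taken one at a time and called *free layers*. The pieces partition $I$.

If $n_1\le\dots\le n_L$, then $b$ is nondecreasing. Hence $b_{z_I}=h_{z_I-1}\ge4^{i_I}$, and (5) forces $z_I=L$. So in an admissible MDP, a segment can end before layer $L$ only when transitions are deterministic.

**Tasks.** A *task* is a triple $v=(I,x,y)$ with $x\in\mathcal X^{l_I}$, $y\in\mathcal X^{z_I}$ and $y$ reachable from $x$. By the preceding remark, $y$ can then be reached with probability one. Let $v_0$ be the root task from $x^0$ to $x^L$.

The *moves* of a piece $J$ are its state-action pairs if $J$ is a free layer, and its tasks if $J$ is a segment. Regard a task $(J,x',y')$ as an action at $x'$ that leads to $y'$. The pieces of $I$ then form the steps of a contracted MDP.

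Let $K_v$ be the polytope of occupancy measures of this contracted MDP that start at $x$ and end at $y$. An element $q\in K_v$ assigns to each piece $J$ a distribution $q_J$ over its moves. Each task stores a point $g_{t,v}\in K_v$, initialized arbitrarily.

**Regularizer.** For a piece $J$ of the task $v$, put

$$N_{v,J}=\sum_u\max_{q\in K_v}q_J(u),\qquad \mu(u)=\frac{\max_{q\in K_v}q_J(u)}{N_{v,J}},\qquad d_{v,J}(p,p')=\mathrm{KL}\Big(\tfrac{p+\mu}2\,\Big\|\,\tfrac{p'+\mu}2\Big).$$

Moves with $\mu(u)=0$ are dropped. Set $\lambda_t^{I,k}=2^{-i_I}\sqrt{E_{t-1}^{l_I,k}/s}$ if $0\le i_I<m$, and $\lambda_t^{I,k}=0$ otherwise. Define

$$D_{t,v}(q,g)=\sum_J\sum_{k\in J}\lambda_t^{I,k}\,d_{v,J}(q_J,g_J).$$

**Regularized cumulative costs.** Given a cost function $f$, let $V_t(u;f)=f(u)$ for a state-action pair $u$. For tasks, define from the innermost level outward

$$F_{t,v}(q;f)=\sum_J\langle q_J,V_t(\cdot\,;f)\rangle+D_{t,v}(q,g_{t,v}),\qquad V_t(v;f)=\min_{q\in K_v}F_{t,v}(q;f).\tag{6}$$

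These values take the place of DOOMD's cumulative costs. They do not depend on predictions that arrive later in the episode. Ties are broken by a fixed rule.

**Algorithm 1** Nested Optimistic Online Mirror Descent

In each episode $t$:

1. Call Execute$(v_0)$.
2. Observe $c_t$. For every task $v$, set $g_{t+1,v}\in\arg\min_{q\in K_v}F_{t,v}(q;c_t)$.

Execute$(v)$, for $v=(I,x,y)$, is called when the learner stands at $x$:

1. Compute $w_{t,v}\in\arg\min_{q\in K_v}F_{t,v}(q;M_t^{l_I})$.
2. For each piece $J$ of $I$ in order, draw a move at the current state with probability proportional to $(w_{t,v})_J$. Play it if it is a state-action pair, and call Execute on it if it is a task.

A task is determined by its level and two states. An episode therefore requires polynomially many convex programs of polynomial size, which we take to be solved exactly.

## 5 Regret Analysis

### 5.1 Upper bound

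**Size of a task.** A task of low level has few effective choices, however long its segment is.

**Lemma 5.1** *The set $K_{v_0}$ is a single point. If a task $v$ has level $0\le i<m$, then for all $q,g\in K_v$ and every piece $J$,*

$$\tfrac18\|q_J-g_J\|_1^2\le d_{v,J}(q_J,g_J)\le12\cdot4^i .$$

**Regret decomposition.** The value $V_t(v_0;c_t)$ links the learner to the comparator. Put

$$\delta_t^{I,k}=2\min\big\{e_t^{l_I,k},\ (e_t^{l_I,k})^2/\lambda_t^{I,k}\big\},$$

where the second entry is omitted if $\lambda_t^{I,k}=0$.

**Proposition 5.2** *The learner's expected cost in episode $t$ is at most $V_t(v_0;c_t)+\sum_I\sum_{k\in I}\delta_t^{I,k}$.*

**Proposition 5.3** *On any interval of episodes, $\sum_tV_t(v_0;c_t)$ exceeds the total expected cost of the best fixed policy by at most $12\sum_I4^{i_I}\sum_{k\in I}\lambda_T^{I,k}$.*

**Algorithm performance.** The next lemma converts sums over segments into $\Gamma$.

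**Lemma 5.4** *The quantity $G=\sum_I2^{i_I}\sum_{k\in I}\epsilon^{l_I,k}$ satisfies $\Gamma/2\le G\le2\Gamma$.*

**Theorem 5.5** *On every admissible MDP, and for arbitrary costs and predictions, NOOMD satisfies*

$$\mathbf R_{T,s}\le18\sqrt s\,\sum_I2^{i_I}\sum_{k\in I}\sqrt{E_T^{l_I,k}}.\tag{7}$$

*In particular, $\mathbf R_{T,s}\le36\,\Gamma\sqrt{sT}$ for every error profile that the sequence obeys.*

The algorithm uses $T$ only through $m$. With $m=\infty$, the same proof applies to all $T$ at once, with the cap $T/s$ removed from $H_{l,k}$. For static regret, this version has no parameters.

### 5.2 Lower bound

**Theorem 5.6** *For every shape, every error profile and all $1\le s\le T$, there is a deterministic MDP of that shape, whose actions are next states, with the following property. Every algorithm has $\mathbf R_{T,s}\ge\Gamma\sqrt{sT}/46$ on some sequence obeying the profile.*

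Theorems 5.5 and 5.6 together give the main result.

**Theorem 5.7 (Minimax regret)** *For every shape, every error profile and all $1\le s\le T$,*

$$\tfrac1{46}\,\Gamma\sqrt{sT}\ \le\ \mathbf R^*_{T,s}\ \le\ 36\,\Gamma\sqrt{sT}.$$

**Comparison.** Up to constants, the rate is never larger than (1), the bound from the first prediction, or the rate without predictions.

**Proposition 5.8** *Let $s=1$ and $\epsilon^{l,k}=\epsilon^l$. Then*

$$\Gamma\le\min\Big\{\sum_l(L-l)\epsilon^l\sqrt{\alpha_l},\ \ L\epsilon^0\sqrt{\min\{\textstyle\sum_l\alpha_l,\ \max_l\beta_l\}}\Big\}.$$

*If moreover $n_l\equiv S$, $A_l\equiv A\ge2$ and $T\ge\log_2S$, then $\mathbf R^*_{T,1}$ is given by (2).*

**Number of updates.** The lower bound also shows how often predictions must be read.

**Proposition 5.9** *In the setting of (2), NOOMD reads predictions at $O(1+\ln L_*)$ fixed layers. This order is necessary. For $A=2$, $S=2^L$, $T\ge L$ and $\epsilon^l=(l+1)^{-1/2}$, a learner that reads predictions at only $r$ fixed layers can attain (2) only if $r=\Omega(\ln L)$.*

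## 6 Examples

The table gives the order of static regret divided by $\sqrt T$, for $T\ge\max_lb_l$. The DOOMD column evaluates (1) generously, with $\ln A_l$ in place of $\ln|\mathcal X^{l+1}|$. The next column is the best possible rate for a learner that reads only $M_t^0$. It follows from Theorem 5.7 with the constant profile $\epsilon^0$.

| Shape and errors | DOOMD bound | First prediction only | Minimax rate |
|---|---|---|---|
| $S=A=2$, $\epsilon^l=1$ | $L^2$ | $L$ | $L$ |
| Binary tree, $\epsilon^l=(l+1)^{-1/2}$ | $L^{3/2}$ | $L^{3/2}$ | $L\ln L$ |
| Two bridges (Section 4.1) | $L\sqrt{\ln S}$ | $L\sqrt{\ln S}$ | $L+\sqrt{\ln S}$ |

The theorem also limits what updates can achieve. If $A_0\ge2$ and every $n_l\ge2$, then $H_{0,k}\ge1$ for all $k$, so $\Gamma\ge L\epsilon^0$. For such shapes, even exact later predictions reduce the minimax regret by at most a factor $O(\sqrt{\ln\max_ln_l})$.

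## 7 Conclusion

The bottleneck complexity $\Gamma$ characterizes the minimax regret under real-time improving predictions, and NOOMD attains it without knowing the errors. Three questions remain. We have not determined the rate for stochastic transitions when the size bounds decrease, since the learner then cannot commit to an exit state. Our lower bound concerns the hardest MDP of each shape, and individual MDPs may be easier. Finally, for changing comparators the algorithm takes $s$ as an input.

## References

Anonymous. Learning with real-time improving predictions in online MDPs. Manuscript under double-blind review, n.d.

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *JCSS*, 2002.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 2005.

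N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.

M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. Nested bandits. arXiv:2206.09348, 2022.

S. B. Moon and A. Hashemi. Optimistic regret bounds for online learning in adversarial Markov decision processes. arXiv:2405.02188, 2024.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

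O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

P. Zhao, L.-F. Li, and Z.-H. Zhou. Dynamic regret of online Markov decision processes. arXiv:2208.12483, 2022.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## Appendix A. Proofs

### Proof for Lemma 5.1

Fix $v=(I,x,y)$. For $l_I\le l<L$, let

$$\kappa_l=\sum_{x'\in\mathcal X^l}\max_\pi\Pr(x'\mid x,\pi).$$

Then $\kappa_{l_I}=1$. For $x''\in\mathcal X^{l+1}$,

$$\max_\pi\Pr(x''\mid x,\pi)\le\sum_{(x',a)\in\mathcal U^l}\max_\pi\Pr(x'\mid x,\pi)\,P(x''\mid x',a).$$

Summing over $x''$ gives $\kappa_{l+1}\le A_l\kappa_l$, and clearly $\kappa_{l+1}\le n_{l+1}$. Every positive integer $n$ satisfies $n\le4^{\lfloor\log_2n\rfloor}$, so induction yields $\kappa_l\le4^{b_l}$. With deterministic transitions, $\kappa_l$ is the number of states of layer $l$ reachable from $x$. Also $\alpha_k\le b_{k+1}$, because $A_k\le n_{k+1}$.

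Consider the root. A free layer $k$ has $h_k=0$, hence $A_k=1$. A segment $J$ of level $0$ either ends at $x^L$, or has deterministic transitions and $b_{z_J}=0$. In both cases it has one reachable exit. Each reachable state of the contracted MDP thus has exactly one move, so $K_{v_0}$ is a point.

Now let $v$ have level $0\le i<m$. Every $q\in K_v$ is realized by a policy started at $x$. Therefore:

- for a free layer $k$, $N_{v,J}\le A_k\kappa_k\le4^{b_k+b_{k+1}}$;
- for a segment $J$ with $z_J=L$, $N_{v,J}\le\kappa_{l_J}\le4^{b_{l_J}}$;
- for a segment $J$ with $z_J<L$, transitions are deterministic and $N_{v,J}\le\kappa_{l_J}\kappa_{z_J}\le4^{b_{l_J}+b_{z_J}}$.

Each value of $b$ in these bounds is less than $4^{i+1}$. For free layers this holds because $h_k<4^{i+1}$, and for segments it is (5). Since $q_J\le N_{v,J}\,\mu$, the ratio $(q_J+\mu)/(g_J+\mu)$ is at most $1+N_{v,J}$. Hence

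$$d_{v,J}(q_J,g_J)\le\ln(1+N_{v,J})\le2\cdot4^{i+1}\ln4\le12\cdot4^i.$$

The lower bound is Pinsker's inequality. □

### Proof for Proposition 5.2

We use two facts. First, for a task $v$ on $I$,

$$|V_t(v;f)-V_t(v;f')|\le\sum_{k\in I}\max_{u\in\mathcal U^k}|f(u)-f'(u)|.\tag{8}$$

This follows by induction from (6): each $q_J$ is a probability vector, the pieces partition $I$, and $D_{t,v}$ does not depend on $f$.

Second, $d_{v,J}$ is the Bregman divergence of $p\mapsto\sum_u\frac{p(u)+\mu(u)}2\ln\frac{p(u)+\mu(u)}2$, which is convex and differentiable on a neighborhood of the simplex. If $q^\circ$ minimizes $F_{t,v}(\cdot\,;f)$, first-order optimality therefore gives

$$F_{t,v}(q;f)\ge F_{t,v}(q^\circ;f)+D_{t,v}(q,q^\circ)\qquad\text{for all }q\in K_v.\tag{9}$$

Fix a non-root task $v$ on $I$. Write $w=w_{t,v}$, $g^+=g_{t+1,v}$, $M=M_t^{l_I}$ and $\rho_J=\|w_J-g_J^+\|_1\le2$. Then

$$\begin{aligned}
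F_{t,v}(w;c_t)-V_t(v;c_t)&=F_{t,v}(w;M)-F_{t,v}(g^+;M)+\sum_J\langle w_J-g_J^+,\,V_t(\cdot\,;c_t)-V_t(\cdot\,;M)\rangle\\
&\le\sum_J\sum_{k\in J}\Big(e_t^{l_I,k}\rho_J-\tfrac18\lambda_t^{I,k}\rho_J^2\Big)\ \le\ \sum_{k\in I}\delta_t^{I,k}.
\end{aligned}\tag{10}$$

The first inequality uses (8), (9) and Lemma 5.1. For the root, the left side is zero because $K_{v_0}$ is a point.

Let $C_t(v)$ be the expected cost of Execute$(v)$, and let $C_t(u)=c_t(u)$ for state-action pairs. Every call ends at its target, so by flow conservation the move drawn for piece $J$ has law $w_J$. The predictions do not depend on the trajectory, and hence $C_t(v)=\sum_J\langle w_J,C_t\rangle$.

Let $\Delta_I$ be the sum of $\sum_{k\in I'}\delta_t^{I',k}$ over all non-root segments $I'$ that equal $I$ or descend from it. Put $\Delta_J=0$ for a free layer. By induction from the innermost level, using $D_{t,v}\ge0$ and then (10),

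$$C_t(v)\le\sum_J\big(\langle w_J,V_t(\cdot\,;c_t)\rangle+\Delta_J\big)\le F_{t,v}(w;c_t)+\sum_J\Delta_J\le V_t(v;c_t)+\Delta_I .$$

Take $v=v_0$. □

### Proof for Proposition 5.3

All sums over $t$ run over the given interval $[t_1,t_2]$. For a task $v$ on $I$ and $q\in K_v$, inequality (9) gives

$$V_t(v;c_t)\le\sum_J\langle q_J,V_t(\cdot\,;c_t)\rangle+D_{t,v}(q,g_{t,v})-D_{t,v}(q,g_{t+1,v}).$$

If $\lambda_t\ge0$ is nondecreasing and $0\le d_t\le B$, summation by parts gives $\sum_t\lambda_t(d_t-d_{t+1})\le B\lambda_{t_2}$. Write $\bar V=\sum_tV_t(\cdot\,;c_t)$. Lemma 5.1 then yields

$$\bar V(v)\le\sum_J\langle q_J,\bar V\rangle+12\cdot4^{i_I}\sum_{k\in I}\lambda_T^{I,k}.\tag{11}$$

The last term vanishes at levels $-1$ and $m$.

Let $\mathrm{OPT}(v)$ be the least expected value of $\sum_tc_t$ on the layers of $I$, among policies that accomplish $v$. For a state-action pair, let $\mathrm{OPT}(u)=\sum_tc_t(u)=\bar V(u)$.

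Take an optimal deterministic Markov policy for $v$, and let $q_J$ be the law of its move across $J$. Then $q\in K_v$. Given that this move is a task $u$, the policy accomplishes $u$ and pays at least $\mathrm{OPT}(u)$ on $J$ in expectation. Indeed, with deterministic transitions it follows a subpath between the endpoints of $u$. Otherwise $z_J=L$, and we are conditioning only on the entry state.

Thus $\sum_J\langle q_J,\mathrm{OPT}\rangle\le\mathrm{OPT}(v)$, and (11) gives

$$\bar V(v)-\mathrm{OPT}(v)\le\sum_J\langle q_J,\bar V-\mathrm{OPT}\rangle+12\cdot4^{i_I}\sum_{k\in I}\lambda_T^{I,k}.$$

Induction from the innermost level to the root completes the proof. □

### Proof for Lemma 5.4

For $r>0$, let $\phi_k(r)=\epsilon^{l,k}$, where $l\le k$ is least with $H_{l,k}\ge r^2$. Set $\phi_k(r)=0$ if there is no such $l$. The function $\phi_k$ is nonincreasing, and

$$\Gamma=\sum_k\int_0^\infty\phi_k(r)\,dr.\tag{12}$$

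Layer $k$ lies in a segment $I$ of level $i\ge0$ exactly when $H_{k,k}\ge4^i$. In that case $l_I$ is the least $l$ with $H_{l,k}\ge4^i$, so $\phi_k(2^i)=\epsilon^{l_I,k}$. Hence $G=\sum_k\sum_{i\ge0}2^i\phi_k(2^i)$.

Integrating over the intervals $[2^{i-1},2^i]$ gives $\Gamma\ge G/2$. Every nonzero $H_{l,k}$ is at least $1$, so $\phi_k$ is constant on $(0,1]$. Therefore

$$\int_0^\infty\phi_k\le\phi_k(1)+\sum_{i\ge0}2^i\phi_k(2^i),$$

which gives $\Gamma\le2G$. The argument uses only that $b$ is a sequence of nonnegative integers with $b_0=0$. □

### Proof for Theorem 5.5

Apply Proposition 5.3 on each of the at most $s$ intervals where the comparator is constant. Together with Proposition 5.2, this gives

$$\mathbf R_{T,s}\le\sum_I\sum_{k\in I}\Big(12s\,4^{i_I}\lambda_T^{I,k}+\sum_{t=1}^T\delta_t^{I,k}\Big).$$

Fix $I$ and $k$, write $i=i_I$, and drop the superscripts.

If $i<m$, the first term is at most $12\cdot2^i\sqrt{sE_T}$. We have $\delta_t=0$ when $e_t=0$, and otherwise

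$$\delta_t\le\frac{2^{i+1}\sqrt s\;e_t^2}{\max\{e_t,\sqrt{E_{t-1}}\}}\le\frac{2^{i+1}\sqrt{2s}\;e_t^2}{\sqrt{E_t}}\le2^{i+2}\sqrt{2s}\,\big(\sqrt{E_t}-\sqrt{E_{t-1}}\big).$$

The total is at most $(12+4\sqrt2)\,2^i\sqrt{sE_T}\le18\cdot2^i\sqrt{sE_T}$.

If $i=m$, the first term is zero. Since $T<4^{m+1}s$, we have $\sum_t\delta_t\le2\sqrt{TE_T}\le4\cdot2^m\sqrt{sE_T}$.

This proves (7). Under a profile, $E_T^{l,k}\le T(\epsilon^{l,k})^2$, so the regret is at most $18\,G\sqrt{sT}\le36\,\Gamma\sqrt{sT}$. □

### Proof for Theorem 5.6

**Rounding.** Round each $\beta_l$ down to an element $\hat\beta_l$ of $\{0,1,4,16,\dots\}$, and recompute (3) with the same $\alpha_l$. Induction gives $b_l/4\le\hat b_l\le b_l$. Thus $\hat H_{l,k}\ge H_{l,k}/4$ and $\hat\phi_k(r)\ge\phi_k(2r)$. By (12) and Lemma 5.4,

$$\hat G\ge\hat\Gamma/2\ge\Gamma/4.\tag{13}$$

In the rest of this proof, $b$, $h$, $\phi$ and the segments refer to the rounded sequence.

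**The MDP.** The states of layer $l$ are the words in $\{\pm1\}^{b_l}$. If $b_{l+1}>b_l$, an action appends any $b_{l+1}-b_l\le\alpha_l$ symbols. Otherwise the only action keeps the first $b_{l+1}$ symbols. This MDP has the required shape.

For $u\in\mathcal U^k$, let $u[j]$ be the $j$th symbol of the longer of its two endpoint words, which has length $h_k$. For $i\ge0$, let $B_i$ be the set of integers in $(4^{i-1},4^i]$, so that $\frac34\,4^i\le|B_i|\le4^i$.

Along any path, the symbols $u[j]$ with $j\in B_{i_I}$ are the same at all layers of a segment $I$, because $b_k\ge4^{i_I}$ for $l_I<k<z_I$. Call this word the *label* of $I$. It is determined once the action at layer $l_I$ is taken.

**All labels can be chosen freely.** Suppose that a segment of level $i$ ends at $z<L$. Then $b_z<4^i\le h_{z-1}$, so $b_z<b_{z-1}$. By (3), $b_z=\hat\beta_z$, and the rounding forces $b_z\le4^{i-1}$. All positions in $B_i$ are therefore erased between consecutive segments of level $i$.

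Given any assignment of labels, build a path as follows. When a position in $B_i$ is appended at layer $l$, copy it from the label of the first level-$i$ segment with $l_I\ge l$. If there is no such segment, choose it arbitrarily. This path realizes the assignment.

**Costs and predictions.** Let $\sigma_{t,I}$ be independent uniform signs. Let $j_I(t)$ cycle through $B_{i_I}$ as $t$ increases. For $k\in I$, put $\omega_{I,k}=\phi_k(2^{i_I})-\phi_k(2^{i_I+1})\ge0$. For $u\in\mathcal U^k$ and $l\le k$, define

$$c_t(u)=\frac12+\frac12\sum_{I\ni k}\omega_{I,k}\,\sigma_{t,I}\,u[j_I(t)],\qquad M_t^l(u)=\frac12+\frac12\sum_{I\ni k:\ l_I<l}\omega_{I,k}\,\sigma_{t,I}\,u[j_I(t)].$$

Both lie in $[0,1]$, since $\sum_{I\ni k}\omega_{I,k}=\phi_k(1)\le1$.

The segments containing $k$ are nested. Those omitted from $M_t^l(u)$, if there are any, consist of some $I'$ with $l_{I'}\ge l$ and all those of higher level. Their weights telescope to $\epsilon^{l_{I'},k}\le\epsilon^{l,k}$. Every realization of the signs therefore obeys the profile.

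**The learner.** The label of $I$ is determined at layer $l_I$, and nothing observed by then involves $\sigma_{t,I}$. Each random term in the learner's cost has mean zero, so its expected total cost is $LT/2$.

**The comparator.** Split the episodes into $s$ intervals of length at least $\lfloor T/s\rfloor$. For a segment $I$ of level $i$ we have $|B_i|\le T/s$. In each interval, every $j\in B_i$ thus equals $j_I(t)$ for at least $\lfloor T/(s|B_i|)\rfloor\ge T/(2s|B_i|)$ episodes.

In each interval, the comparator sets symbol $j$ of the label of $I$ opposite in sign to the sum of the corresponding $\sigma_{t,I}$. As shown above, one path realizes all these choices.

A sum $Z$ of $n$ independent signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}$, by Hölder's inequality. Averaging over the signs,

$$\mathbb E\,\mathbf R_{T,s}\ge\frac12\sum_I\sum_{k\in I}\omega_{I,k}\;s|B_{i_I}|\sqrt{\frac{T}{6s|B_{i_I}|}}\ \ge\ \frac12\sqrt{\frac{sT}8}\,\sum_I2^{i_I}\sum_{k\in I}\omega_{I,k}.$$

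Summation by parts gives

$$\sum_{i\ge0}2^i\big(\phi_k(2^i)-\phi_k(2^{i+1})\big)\ge\frac12\sum_{i\ge0}2^i\phi_k(2^i),$$

so the last double sum is at least $\hat G/2$. By (13),

$$\mathbb E\,\mathbf R_{T,s}\ge\frac{\Gamma\sqrt{sT}}{16\sqrt8}\ge\frac{\Gamma\sqrt{sT}}{46}.$$

Some realization of the signs gives at least this regret. □

### Proof for Proposition 5.8

For $0\le l\le k$, we have $H_{l-1,k}=\min\{b_l,H_{l,k}\}$ and $H_{l,k}\le b_l+\alpha_l$. Hence $\sqrt{H_{l,k}}-\sqrt{H_{l-1,k}}\le\sqrt{\alpha_l}$, which gives the first bound. For the second, replace each $\epsilon^l$ by $\epsilon^0$, telescope, and use $h_k\le\min\{\sum_l\alpha_l,\max_l\beta_l\}$.

For the uniform shape, write $\alpha=\lfloor\log_2A\rfloor$ and $\beta=\lfloor\log_2S\rfloor$. Then $b_l=\min\{l\alpha,\beta\}$ and $H_{l,k}=b_{l+1}$, so

$$\Gamma=\sum_{l=0}^{L-1}(L-l)\,\epsilon^l\big(\sqrt{b_{l+1}}-\sqrt{b_l}\big).\tag{14}$$

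Let $L'=\min\{L,\lfloor\beta/\alpha\rfloor\}\ge1$. For $l<L'$, the increment in (14) is $\Theta(\sqrt{\alpha/(l+1)})$. The term with $l=L'$, if present, is at most the preceding one, and later terms vanish.

Finally, $L'=\Theta(L_*)$, and $(L-l)\epsilon^l/\sqrt{l+1}$ is nonincreasing in $l$. Replacing $L'$ by $L_*$ therefore changes the sum by at most a constant factor. □

### Proof for Proposition 5.9

For the uniform shape there is one segment for each level with $4^i\le b_L$. Those with $4^i\le\alpha$ start at layer $0$. At most $1+\log_4(b_L/\alpha)=O(1+\ln L_*)$ levels remain, and NOOMD reads predictions only where segments start.

For the converse, add layer $0$ if necessary, and let the learner read at layers $0=\tau_0<\dots<\tau_{r-1}$. Put $\tau_r=L$. Apply Theorem 5.6 to the profile that equals $(\tau_j+1)^{-1/2}$ for $\tau_j\le l<\tau_{j+1}$. Then replace the unread predictions by the true costs. This leaves the regret unchanged, and the sequence now obeys the original profile.

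Let $\theta_j=1+\min\{\tau_j,\lceil L/2\rceil\}$. In (14), keep the terms with $l<\lceil L/2\rceil$ and use $\sqrt{l+1}-\sqrt l\ge\sqrt{l+2}-\sqrt{l+1}$. By the inequality of arithmetic and geometric means,

$$\mathbf R_{T,1}\ge\frac{L\sqrt T}{92}\sum_{j=0}^{r-1}\Big(\sqrt{\theta_{j+1}/\theta_j}-1\Big)\ge\frac{L\sqrt T}{92}\;r\Big((L/2)^{1/(2r)}-1\Big).$$

With $\xi=\ln(L/2)/(2r)$, the right side equals $\frac1{184}L\sqrt T\,\ln(L/2)\,(e^\xi-1)/\xi$. This is $O(L\ln L\,\sqrt T)$ only if $\xi=O(1)$, that is, only if $r=\Omega(\ln L)$. □
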